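# On the characterization of optimal allocations of risk vectors: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiesel and Rüschendorf characterized the allocations of a risk vector that minimize total risk, for proper, convex, lower semicontinuous risk functionals and a well posed allocation problem. Their criterion is the existence of a common subgradient, and it has an equivalent form in terms of conjugates. We give a short proof of the complete theorem, valid on every real normed space, which quotes only Zorn's lemma. Its core is that a minimal convex function vanishing at the origin is unchanged by two elementary substitutions. As an application we recover the comonotonicity of optimal allocations for finite law invariant functionals on $L^p_d$, $p<\infty$, over an atomless probability space.

*Key words:* optimal risk allocation, subgradient, minimal convex function, comonotonicity

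*AMS classification:* 91B30, 90C46, 46A22

## 1 Introduction

This note concerns the division of a portfolio of $d$ risks among $n$ traders. Portfolios are elements of $E=L_d^p=(L^p(P))^d$, $1\le p\le\infty$. Trader $i$ measures risk by a *risk functional* $\varrho_i:E\to(-\infty,\infty]$, that is, a convex, lower semicontinuous (lsc) function which is not identically $\infty$. The allocations of $X\in E$ form the set

$$\mathcal A(X):=\Big\{(\xi_1,\dots,\xi_n)\in E^n \;\Big|\; \sum_{i=1}^n\xi_i=X\Big\}.\tag{1.1}$$

An allocation has *minimal total risk* if it attains the infimal convolution

$$\bigwedge\varrho_i(X):=\inf\Big\{\sum_{i=1}^n\varrho_i(\xi_i)\;\Big|\;(\xi_i)\in\mathcal A(X)\Big\}.\tag{1.2}$$

The principle that optimal sharing equalizes marginal risks goes back to Borch (1962). For real risks it was developed by Barrieu and El Karoui (2005), Acciaio (2007), Jouini et al. (2008) and Kiesel and Rüschendorf (2008). The version for risk vectors is Theorem 3.1 of Kiesel and Rüschendorf (2010), cited below as [KR]. It is the central result of that paper, and is used there in the sections on comonotonicity, existence and examples.

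The proof in [KR] applies the subdifferential sum formula on $E^n$ and computes the normal cone of $\mathcal A(X)$. A shorter route is standard in convex duality: take a subgradient of the value function (1.2). See Rockafellar (1974), Zălinescu (2002) or Aragón Artacho et al. (2013, Remark 2.34). That route leaves the substance to two quoted theorems. One is the existence of subgradients at points of continuity, which is the case $n=1$ of the criterion itself. The other is the Fenchel–Moreau theorem, which gives the conjugate form.

We keep the standard reduction to the value function and replace both theorems by one lemma with a proof of a few lines. The statement of the lemma is classical, and its proof builds on the following ideas.

- The closest predecessor is the proof of the Hahn–Banach theorem by minimal *sublinear* functionals, associated with König and Simons (see Simons (2008, Section 1)).
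- Related extremal arguments occur in the abstract Hahn–Banach theorem of Rodé (1978) and König (1987).
- The shift $g\mapsto g(\cdot+y)-g(y)$ is familiar from the fixed point approach to the Hahn–Banach theorem, which goes back to Kakutani (1938).

The simplification comes from minimizing among *convex functions that vanish at the origin*. This class contains the normalized value function and, unlike the sublinear functionals, is preserved by the shift. No auxiliary sublinear functional has to be constructed. We have not found the argument in this form in the literature.

Section 2 proves the lemma and Section 3 the theorem of [KR]. These two sections are the whole proof. Section 4 gives the application to law invariant functionals, and Section 5 compares the proof with earlier ones.

## 2 Convex functions and linear minorants

In Sections 2 and 3, $E$ is any real normed space and $E^*$ is its dual. For $E=L_d^p$ with $p<\infty$ we have $E^*=L^q_d$, $\frac1p+\frac1q=1$. For $p=\infty$ the dual is the space $ba_d$ of $d$-tuples of bounded, finitely additive, $P$-continuous measures, for which [KR] also write $L_d^q$.

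The conjugate of $f:E\to(-\infty,\infty]$ is $f^*(V)=\sup_x(\langle V,x\rangle-f(x))$. We write $V\in\partial f(x)$ if $f(x)$ is finite and $\langle V,h\rangle\le f(x+h)-f(x)$ for all $h\in E$. The relation $x\in\partial f^*(V)$ is defined in the same way, with increments in $E^*$. For $f\not\equiv\infty$, rearranging the definition gives

$$V\in\partial f(x)\iff f(x)+f^*(V)=\langle V,x\rangle.\tag{2.1}$$

A function $g:E\to[-\infty,\infty]$ is *convex* if, for real $a,b$ and $0<t<1$,

$$g(x)<a,\quad g(y)<b\quad\Longrightarrow\quad g(tx+(1-t)y)\le ta+(1-t)b.\tag{2.2}$$

The pointwise infimum of a chain of convex functions is convex: if it satisfies both strict inequalities in (2.2), then so does a single member of the chain. The function (1.2) is also convex: take allocations of $x$ and $y$ with total risks below $a$ and $b$, and form their convex combination.

**Lemma 2.1 (Linear minorants)** *Let $\varphi:E\to[-\infty,\infty]$ be convex, with $\varphi(0)=0$ and $\varphi\le M<\infty$ on an open ball $B$ centred at $0$. Then there is $V\in E^*$ with $\langle V,x\rangle\le\varphi(x)$ for all $x\in E$.*

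**Proof:** Consider the set of convex functions $g:E\to[-\infty,\infty]$ with $g\le\varphi$ and $g(0)=0$, ordered pointwise. It contains $\varphi$ and the infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $g$.

*Halving.* The function $x\mapsto2g(x/2)$ is convex, vanishes at $0$, and lies below $g$ by convexity. By minimality,

$$g(x)=2g(x/2),\qquad x\in E.\tag{2.3}$$

Repeated halving moves any point into $B$, so $g<\infty$. Then $0=2g(0)\le g(x)+g(-x)$ shows that $g$ is real valued.

*Shifting.* Fix $y\in E$. By (2.3) and convexity,

$$g(x+y)=2g\Big(\frac{x+y}2\Big)\le g(x)+g(y).$$

So the function $x\mapsto g(x+y)-g(y)$, which is convex and vanishes at $0$, lies below $g$. By minimality it equals $g$.

Thus $g$ is additive, and hence $\mathbb Q$-linear. Since $g\le M$ on $B=-B$, we get $|g|\le M/k$ on $B/k$ for all $k\in\mathbb N$. Therefore $g$ is continuous and $\mathbb R$-linear, and we take $V=g$. $\square$

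## 3 Allocations with minimal total risk

In [KR] the problem (1.2) is called *well posed* if $(\xi_i)\mapsto\sum_i\varrho_i(\xi_i)$, as a function on $E^n$, is finite and continuous at some point of $\mathcal A(X)$. We need only the following consequence of this assumption.

**(W)** *There is $(\zeta_i)\in\mathcal A(X)$ with finite total risk such that $\varrho_1$ is bounded above in a neighbourhood of $\zeta_1$.*

The next statement therefore contains Theorem 3.1 of [KR] for all $1\le p\le\infty$. The normalization $\varrho_i(0)=0$ assumed there is not required.

**Theorem 3.1 (Kiesel–Rüschendorf characterization)** *Let $\varrho_1,\dots,\varrho_n$ be risk functionals on a real normed space $E$, and suppose that (W) holds for $X\in E$. For $(\eta_i)\in\mathcal A(X)$ these three conditions are equivalent:*

*1) $(\eta_i)$ has minimal total risk.*

*2) Some $V\in E^*$ satisfies $V\in\partial\varrho_i(\eta_i)$ for all $i$.*

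*3) Some $V\in E^*$ satisfies $\eta_i\in\partial\varrho_i^*(V)$ for all $i$.*

**Proof:** 1) $\Rightarrow$ 2) By optimality and (W), the number $m:=\sum_i\varrho_i(\eta_i)$ is finite. The function

$$\varphi(h):=\bigwedge\varrho_i(X+h)-m$$

is convex and vanishes at $0$. It is bounded above near $0$, because $(\zeta_1+h,\zeta_2,\dots,\zeta_n)\in\mathcal A(X+h)$. Take $V$ from Lemma 2.1. Adding $h$ to the single share $\eta_i$ also gives an allocation of $X+h$, so

$$\langle V,h\rangle\le\varphi(h)\le\varrho_i(\eta_i+h)-\varrho_i(\eta_i),\qquad h\in E,\ 1\le i\le n.$$

2) $\Rightarrow$ 1) For every $(\xi_i)\in\mathcal A(X)$,

$$\sum_i\big(\varrho_i(\xi_i)-\varrho_i(\eta_i)\big)\ge\sum_i\langle V,\xi_i-\eta_i\rangle=0.$$

For the other two implications fix $i$ and write $\varrho=\varrho_i$, $\eta=\eta_i$.

2) $\Rightarrow$ 3) By (2.1), for every $U\in E^*$,

$$\varrho^*(V+U)\ge\langle V+U,\eta\rangle-\varrho(\eta)=\varrho^*(V)+\langle U,\eta\rangle.$$

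3) $\Rightarrow$ 2) Since $\varrho^*(V)$ is finite,

$$f(h):=\varrho(\eta+h)+\varrho^*(V)-\langle V,\eta+h\rangle$$

is a nonnegative risk functional. By (2.1) we must show $f(0)=0$. Consider the classical Pasch–Hausdorff regularization

$$\psi(x):=\inf_{h\in E}\big(f(h)+\|x-h\|\big),\qquad c:=\psi(0)\in[0,\infty).$$

As an infimal convolution $\psi$ is convex. Moreover $\psi\le f$ and $\psi\le c+\|\cdot\|$. Lemma 2.1, applied to $\psi-c$, gives $U\in E^*$ with $\langle U,h\rangle\le f(h)-c$ for all $h$. Together with 3) this yields

$$0\le\varrho^*(V+U)-\varrho^*(V)-\langle U,\eta\rangle=\sup_{h\in E}\big(\langle U,h\rangle-f(h)\big)\le-c.$$

Hence $c=0$, so there are $h_k\to0$ with $f(h_k)\to0$. Lower semicontinuity gives $f(0)=0$. $\square$

## 4 Law invariance and comonotone allocations

We now deduce the dependence properties of optimal allocations found in [KR, Theorem 4.2]. In this section $P$ is atomless, $1\le p<\infty$, and $\sim$ denotes equality in law.

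For $V\in L_d^q$ with law $\mu$, the max-correlation risk measure of Rüschendorf (2006) is

$$\Psi_\mu(\xi):=\sup_{\xi'\sim\xi}\mathbb E\,\xi'\cdot V=\sup_{V'\sim V}\mathbb E\,\xi\cdot V',\qquad\xi\in L_d^p.\tag{4.1}$$

To check that the two suprema agree, let $\xi'\sim\xi$ and partition $\mathbb R^d$ into countably many Borel sets $Q$ of diameter at most $\varepsilon$. Since $P$ is atomless, we can define $V'$ on each non-null event $\{\xi\in Q\}$ so that its conditional law is that of $V$ given $\{\xi'\in Q\}$. Then $V'\sim V$ and $|\mathbb E\,\xi\cdot V'-\mathbb E\,\xi'\cdot V|\le2\varepsilon\,\mathbb E|V|$. This proves one inequality, and exchanging the roles of $\xi$ and $V$ proves the other.

By (4.1), $\Psi_\mu$ is finite, law invariant and subadditive, and depends on $V$ only through $\mu$. If $\Psi$ is a finite law invariant risk functional, then $\Psi^*(V)=\sup_\xi(\Psi_\mu(\xi)-\Psi(\xi))=:\Psi^*(\mu)$. Consequently

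$$\mathbb E\,\xi\cdot V\ \le\ \Psi_\mu(\xi)\ \le\ \Psi(\xi)+\Psi^*(\mu).\tag{4.2}$$

We use three notions from Ekeland et al. (2012), Rüschendorf (2012) and [KR], admitting every law of an element of $L_d^q$ as a scenario.

- The vectors $\eta_1,\dots,\eta_n$ are *$\mu$-comonotone* if a single $V$ with law $\mu$ gives equality on the left of (4.2) for every $\xi=\eta_i$.
- The law $\mu$ is a *worst case scenario* of $\Psi$ for $\xi$ if equality holds on the right of (4.2).
- The tuple $(\eta_i)$ has *worst case dependence* for $\Psi_\mu$ if it maximizes $\Psi_\mu(\sum_i\eta_i')$ over all $\eta_i'\sim\eta_i$.

**Corollary 4.1 (Law invariant case)** *Let $P$ be atomless and $p<\infty$. Let $\Psi_1,\dots,\Psi_n$ be finite law invariant risk functionals on $L_d^p$ satisfying (W) for $X$. For $(\eta_i)\in\mathcal A(X)$ these conditions are equivalent:*

*1) $(\eta_i)$ has minimal total risk.*

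*2) $\bigcap_i\partial\Psi_i(\eta_i)\neq\emptyset$.*

*3) Some $\mu$ is a worst case scenario of every $\Psi_i$ for $\eta_i$, and the $\eta_i$ are $\mu$-comonotone.*

*4) Some $\mu$ is a worst case scenario of every $\Psi_i$ for $\eta_i$, and $(\eta_i)$ has worst case dependence for $\Psi_\mu$.*

**Proof:** Theorem 3.1 gives 1) $\Leftrightarrow$ 2). By (2.1), $V\in\partial\Psi(\xi)$ exactly when both inequalities in (4.2) are equalities. This gives 2) $\Leftrightarrow$ 3).

For $V$ with law $\mu$ and $\eta_i'\sim\eta_i$ we have

$$\sum_i\mathbb E\,\eta_i'\cdot V\le\Psi_\mu\Big(\sum_i\eta_i'\Big)\le\sum_i\Psi_\mu(\eta_i),$$

and the supremum of the left side over the $\eta_i'$ is the right side. Worst case dependence is therefore equivalent to

$$\sum_i\Psi_\mu(\eta_i)\le\Psi_\mu(X).\tag{4.3}$$

Under 3), the left side of (4.3) equals $\mathbb E\,X\cdot V$ for some $V$ with law $\mu$, so 4) follows. Under 4), every $(\xi_i)\in\mathcal A(X)$ satisfies

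$$\sum_i\Psi_i(\eta_i)\le\Psi_\mu(X)-\sum_i\Psi_i^*(\mu)\le\sum_i\big(\Psi_\mu(\xi_i)-\Psi_i^*(\mu)\big)\le\sum_i\Psi_i(\xi_i),$$

by (4.3), subadditivity and (4.2). This is 1). $\square$

## 5 Remarks and examples

### 5.1 Comparison with earlier proofs

The shortest earlier proof of Theorem 3.1 known to us is the value function route described in the introduction. After forming $\varphi$, it needs three further arguments.

1. *Passage to a sublinear functional.* One shows that the directional derivative of $\varphi$ exists and is finite and sublinear. Alternatively, one takes a Minkowski functional of the epigraph and later excludes a vertical hyperplane. Both variants appear in Simons (2015, Section 3 and Remark 4.2).
2. *The Hahn–Banach theorem.* Besides Zorn's lemma, this needs the one-dimensional extension step or, for a minimal sublinear $S$, the analysis of a second functional such as $x\mapsto\inf_{\lambda\ge0}(S(x+\lambda y)-\lambda S(y))$.
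3. *The Fenchel–Moreau theorem.* Its usual proof uses strict separation in $E\times\mathbb R$ and treats vertical hyperplanes separately.

Here the first argument disappears. The second is replaced by Zorn's lemma and the two substitutions $2g(x/2)$ and $g(x+y)-g(y)$. The third is replaced by another use of the same lemma. The sum formula and the normal cone computation of [KR] are not needed either.

### 5.2 The assumptions

Lower semicontinuity enters the proof of Theorem 3.1 only in its last sentence, and (W) only in 1) $\Rightarrow$ 2). Condition (W) cannot simply be omitted. Take $n=1$, $E=\mathbb R$, $X=0$, and $\varrho_1(x)=-\sqrt x$ for $x\ge0$, with value $\infty$ elsewhere. The only allocation is optimal, but $\partial\varrho_1(0)=\emptyset$.

For $p=\infty$ the finitely additive measures are needed. Take $n=d=1$, $\varrho_1=\operatorname{ess\,sup}$, and $X$ uniform on $(0,1)$. A subgradient $V\in L^1$ at $X$ would satisfy $V\ge0$ and $\mathbb EV=\mathbb EVX=1$, which is impossible since $X<1$ almost surely. Theorem 3.1 covers this case with $V\in ba$. Corollary 4.1 refers to the law of $V$, and this is why it is stated for $p<\infty$.

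## References

B. Acciaio. Optimal risk sharing with non-monotone monetary functionals. *Finance and Stochastics*, 11:267–289, 2007.

F. J. Aragón Artacho, J. M. Borwein, V. Martín-Márquez, and L. Yao. Applications of convex analysis within mathematics. arXiv:1302.1978, 2013.

P. Barrieu and N. El Karoui. Inf-convolution of risk measures and optimal risk transfer. *Finance and Stochastics*, 9:269–298, 2005.

K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

I. Ekeland, A. Galichon, and M. Henry. Comonotonic measures of multivariate risks. *Mathematical Finance*, 22:109–132, 2012.

E. Jouini, W. Schachermayer, and N. Touzi. Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance*, 18:269–292, 2008.

S. Kakutani. Two fixed-point theorems concerning bicompact convex sets. *Proc. Imp. Acad. Tokyo*, 14:242–245, 1938.

S. Kiesel and L. Rüschendorf. Characterization of optimal risk allocations for convex risk functionals. *Statistics and Decisions*, 26:303–319, 2008.

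S. Kiesel and L. Rüschendorf. On optimal allocation of risk vectors. *Insurance: Mathematics and Economics*, 47:167–175, 2010.

H. König. On the abstract Hahn–Banach theorem due to Rodé. *Aequationes Math.*, 34:89–95, 1987.

R. T. Rockafellar. *Conjugate Duality and Optimization.* SIAM, Philadelphia, 1974.

G. Rodé. Eine abstrakte Version des Satzes von Hahn–Banach. *Arch. Math.*, 31:474–481, 1978.

L. Rüschendorf. Law invariant convex risk measures for portfolio vectors. *Statistics and Decisions*, 24:97–108, 2006.

L. Rüschendorf. Worst case portfolio vectors and diversification effects. *Finance and Stochastics*, 16:155–175, 2012.

S. Simons. *From Hahn–Banach to Monotonicity.* Lecture Notes in Mathematics 1693. Springer, 2nd edition, 2008.

S. Simons. Bootstrapping the Mazur–Orlicz–König theorem. arXiv:1512.08020, 2015. Journal version in *J. Convex Anal.*, 25:691–699, 2018.

C. Zălinescu. *Convex Analysis in General Vector Spaces.* World Scientific, 2002.
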